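# The Price of Unconditional Privacy for a Distributed k-nn Classifier with Colluding Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without privacy, $n$ sites can compute a $k$-nearest neighbor classification with $O(nkm)$ bits of communication, where $m$ is the length of a distance. Kantarcıoğlu and Clifton asked whether privacy provably costs more. This paper determines how much more when privacy is information-theoretic and the sites may collude. The parties are semi-honest, one untrusted helper colludes with nobody, and every coalition omits at least $h\le n/2$ sites. For two classes, odd $k$, $m\ge 2\log(nk)$ and error at most $1/(100n)$, we show that $\Theta(nkm\log(n/h))$ bits are necessary and sufficient. The lower bound allows any number of rounds and free communication with the helper. If $h=1$ and the helper is replaced by pairwise oblivious transfers, counted in the cost, the answer becomes $\Theta(n^2km)$. The same bounds, with $k=1$, hold for the $n$-party millionaires' problem with output to a referee.

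## 1 Introduction

Organizations that will not pool their records may still agree to answer questions about them jointly. Cryptography tells us that they can do so without disclosing more than the answer. It says much less about what this must cost, particularly for the tasks that arise in data mining.

Suppose several hospitals offer a diagnostic service based on a $k$-nearest neighbor ($k$-nn) classifier. Each could send its $k$ closest cases to the physician who asks. Kantarcıoğlu and Clifton [1] replaced this by a private protocol that uses an untrusted helper and assumes no collusion. They ended by asking for a proof that privacy has a cost. The question is sharpest when collusion is allowed, since a hospital may fear that all the others will compare notes. Must a private protocol then communicate asymptotically more than it takes to send every candidate in the clear?

It must, and we find the factor. Assume semi-honest parties, information-theoretic privacy with error at most $1/(100n)$, two classes, odd $k$, and distances of $m\ge2\log(nk)$ bits. The costs in bits are as follows.

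| Resource | Coalitions tolerated | Cost |
|---|---|---|
| Non-colluding helper | all but $h\le n/2$ sites | $\Theta(nkm\log(n/h))$ |
| Pairwise oblivious transfers (counted) | all but one site | $\Theta(n^2km)$ |
| Private channels only | $t$ of $n=2t+1$ sites | $\Omega(nkm\log n)$ |

In each row the querying party may join the coalition. The first two rows show that, under arbitrary collusion, the helper of [1] saves a factor of $\Theta(n/\log n)$. We claim no lower bound for computational privacy, the notion used in [1].

The main result is the lower bound in the first row. The usual method merges the parties into two or three groups and studies the traffic between the groups. That method gives only $\Omega(km)$ bits per site here, since any group can summarize its data by its own $k$ nearest neighbors.

Our idea is to rank the sites by their distance from the query. We show that a site's traffic must help to determine the data of the sites ranked shortly after it. Yet the distribution of this traffic cannot depend on the site's rank, or the other sites would notice. Each site must therefore be prepared to be among the first $h$, the first $2h$, the first $4h$, and so on. Each of these scales takes a separate $\Omega(km)$ bits.

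Section 2 reviews earlier work. Section 3 gives the protocol and proves it private. Section 4 gives its cost and the lower bounds.

## 2 Related Work

The protocol of [1] compares all pairs of candidates, making $O(n^2k^2)$ secure comparisons. Its use of an untrusted party goes back to Feige, Kilian and Naor [2]. Protocols for related selection problems include those for the $k$th ranked element [3] and for the many-party version [4] of Yao's millionaires' problem [5].

Chor and Kushilevitz [6] proved tight bounds on the number of messages needed for private addition. Data, Prabhakaran and Prabhakaran [7] developed information inequalities for three parties, and showed that private inputs must cross certain cuts in full.

The closest work is by Damgård, Larsen and Nielsen [8]. For statistical privacy, with or without preprocessing, they construct circuits of size $g$ that need $\Omega(ng)$ bits of communication. This already shows that privacy has a price for some functions, and their factor is larger than ours. Their functions are built so that each party must in effect download a constant fraction of the whole input. Further bounds of this kind appear in [9], and in the random oracle model in [10]. Such arguments need an expensive cut, and $k$-nn classification has none. Recent superlinear bounds for simple functions such as OR [11, 12] concern non-interactive protocols. We know of no earlier bound for $k$-nn classification or the millionaires' problem that exceeds the input length by an unbounded factor for interactive protocols with a free helper.

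We borrow several ideas. Lemma 2 adapts the cut arguments of [7, 8], using the bit-by-bit reduction to comparison of [13]. Adding up contributions from geometric scales is familiar from priority encoding [14] and from data structure lower bounds [15]. The new part is the proof of Theorem 3, which uses privacy to make the scales add up within the traffic of one site. Our protocol combines standard tools: evaluation of circuits on shares [16], multiplication triples [17], packed sharing [18], and combiners for oblivious transfer [19].

## 3 Secure k-nn Classification with Collusion

There are sites $S_1,\dots,S_n$, an originator $O$ and a helper $C$. As in [1], the query is public and each site finds its own $k$ nearest neighbors. The input of a site is thus a list of $k$ *items*, each an $m$-bit distance with a class in $\{0,1\}$. Items are ordered by distance, with class 0 first in a tie. The *result* is the majority class of the $k$ smallest items, and only $O$ receives it.

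Throughout, $k$ is odd, $m\ge 2\log(nk)$, $1\le h\le n/2$, and $n$ exceeds an absolute constant. Logarithms are to base 2. The parties follow the protocol, have independent private coins, and communicate in rounds over private links.

**Definition 1.** A coalition is *allowed* if it is $\{C\}$, or if it excludes $C$ and at least $h$ sites. A protocol is *$(h,\varepsilon)$-private* if:

- on every input, $O$ outputs the result with probability at least $1-\varepsilon$; and
- for every allowed coalition $G$, the views of $G$ on two inputs are within statistical distance $\varepsilon$ whenever the inputs agree on $G$ and, if $O\in G$, have the same result.

The usual simulation definition, with error $\varepsilon/2$, implies this one.

The *cost* is the expected number of bits sent on the worst input. If the pattern of messages is not fixed in advance, a message is also charged for the header that addresses, times and delimits it. Thus the traffic on any set of links has a prefix-free description at most one bit longer than its charge.

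### 3.1 The Algorithm

We use two published results.

**Selection** [20, Corollary 1.3]. The $k$ smallest of $2k$ elements of $w\ge\log(2k)$ bits can be selected by a Boolean circuit of size $O(kw)$. Hence a circuit Merge of size $O(km)$ maps two lists to their $k$ smallest items.

**Embedding** [21]. For every $\ell$ there are a field $\mathbb F$ of size $2^{O(\ell)}$ and $\mathbb F_2$-linear maps $\phi:\mathbb F_2^\ell\to\mathbb F$ and $\psi:\mathbb F\to\mathbb F_2^\ell$ such that $\psi(\phi(a)\phi(a'))$ is the bitwise product of $a$ and $a'$. It follows that $\phi$ is injective and $\psi$ is onto.

The protocol merges lists up a tree. Each merge is performed only by the sites whose data enter it. If all of those sites collude, the merge has nothing to hide from them.

Values are held as exclusive-or shares, so only AND gates need communication. To multiply shared bits $x$ and $y$, the participating sites receive from $C$ shares of random bits $a,a'$ and of $aa'$. They send their shares of $x\oplus a$ and $y\oplus a'$ to one participant, who returns the two sums. Shares of $xy$ can then be computed locally [17].

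Near the root this would involve too many sites, so $C$ and $O$ finish the computation themselves. They use *product pairs*, in which $C$ holds bits $(a,u)$ and $O$ holds bits $(a',u')$, uniform subject to $u\oplus u'=aa'$. To share the product of $C$'s bit $x$ and $O$'s bit $y$, they exchange $x\oplus a$ and $y\oplus a'$. Their shares are $u\oplus a(y\oplus a')$ and $u'\oplus(x\oplus a)y$. An AND gate takes two such products.

**Protocol 1.** Collusion-resistant $k$-nn classification

1. *Tree phase.* Split the sites into at most $h$ groups of at most $\lceil n/h\rceil$ sites. Make each group the leaves of a balanced binary tree. At each internal node, from the bottom up, the sites below the node evaluate Merge on the shared lists of its children.
2. *Handover phase.* Each site splits its share of its group's list into two random shares. It sends one to $C$ and one to $O$.
3. *Final phase.* Using product pairs, $C$ and $O$ merge the group lists and compute the majority class. Then $C$ sends its share of the result to $O$.

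The sites supply the product pairs in batches. Take $\ell=\lceil\log 2n\rceil$ and $r=\lceil h/2\rceil$, and fix distinct points $\alpha_1,\dots,\alpha_n,\gamma_1,\dots,\gamma_r$ of $\mathbb F$. One batch runs as follows.

- $C$ picks random $a_1,\dots,a_r\in\mathbb F_2^\ell$. It picks a random polynomial $A$ of degree below $n-h+r$ with $A(\gamma_j)=\phi(a_j)$, and a random polynomial $Z$ of degree below $n$.
- $O$ picks random $a'_1,\dots,a'_r\in\mathbb F_2^\ell$. It takes the polynomial $A'$ of degree below $r$ with $A'(\gamma_j)=\phi(a'_j)$.
- Each $S_i$ picks random $p,p',s\in\mathbb F$, and sends $(p,s)$ to $C$ and $(p',pp'+s)$ to $O$. Then $O$ sends $e=A'(\alpha_i)+p'$ to $C$, who returns $e_1=A(\alpha_i)+p$ and $e_2=Z(\alpha_i)+s+pe$.

Since $\mathbb F$ has characteristic two, $e_1A'(\alpha_i)+e_2+(pp'+s)=D(\alpha_i)$, where $D=AA'+Z$. The degree of $D$ is below $n$, so $O$ can interpolate it. The vectors $u_j=\psi(Z(\gamma_j))$ and $u'_j=\psi(D(\gamma_j))$, together with $a_j$ and $a'_j$, form $r\ell$ product pairs.

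*Example 1.* Let $n=4$ and $h=k=1$. Sites $S_1,S_2$ compare their items, as do $S_3,S_4$, and then all four compare the two winners. If $S_1,S_2,S_3$ collude, they can reconstruct the first comparison, whose outcome they already knew. The shares held by $S_4$ hide the other two.

### 3.2 Security of the Protocol

**Theorem 1.** *Protocol 1 is $(h,0)$-private. The view of every allowed coalition can be simulated exactly from its inputs and output.*

*Proof.* The protocol is correct because the $k$ smallest items of a union are among the $k$ smallest of its parts.

Consider first one batch of product pairs, as seen by an allowed coalition $G$ containing $O$. For a site $S_i\notin G$, the values $p'$, $pp'+s$ and $e_1$ are independent and uniform, and $e_2$ is determined by them, $A'$ and $D(\alpha_i)$. For $S_i\in G$, the coalition also learns $A(\alpha_i)$ and $Z(\alpha_i)$, and the latter is determined by $A(\alpha_i)$, $A'$ and $D$. The polynomial $D$ is uniform and independent of $A,A'$. Any $n-h$ values $A(\alpha_i)$ are uniform and independent of the $a_j$. So the view of $G$ is independent of the $a_j$. The view of $C$ is independent of the $a'_j$, since each $e$ is masked by a fresh $p'$.

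The simulator for $G$ runs the batches with coins of its own. In the tree phase, it runs every node whose sites all belong to $G$, since it knows their inputs. At any other node, $G$ holds a proper subset of the shares of each triple, and these are uniform. The shares of $x\oplus a$ and $y\oplus a'$ sent by a site outside $G$ have fresh masks independent of $G$'s view, so they are uniform too. The simulator draws these bits at random and computes the returned sums from them.

The handover messages from sites outside $G$ to $O$ are uniform. So are $C$'s messages in the final phase, each being masked by an unused bit $a$. The one exception is the last message, which is determined by the result and $O$'s share. A coalition of sites without $O$ receives nothing after the tree phase and needs no result. Finally, outside the batches, $C$ receives only handover shares and bits masked by unused $a'$, all of which are uniform. $\square$

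## 4 Communication and Computation Cost Analysis

**Theorem 2.** *Protocol 1 sends $O(nkm\log(n/h))$ bits, including those sent to and from $C$.*

*Proof.* A node with $s$ sites below it costs $O(skm)$ bits. Each of the $O(\log(n/h))$ levels therefore costs $O(nkm)$, as does the handover. The final phase has $O(hkm)$ gates. A batch costs $O(n\ell)$ bits and yields $r\ell$ pairs. Since $\ell=O(m)$, all batches together cost $O(nkm)$. $\square$

Local computation consists of evaluating these circuits on shares and interpolating polynomials. When $h=1$, the single group can compute the majority itself and send the shares to $O$, masked by a sharing of zero dealt by $C$. The helper then only deals randomness in advance, as in the standard preprocessing model.

We now prove a matching lower bound. From here on $\varepsilon=1/(100n)$. We write $\eta$ for the binary entropy function, so $\eta(4\varepsilon)<0.15$.

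### 4.1 What a Cut Reveals

For a set $G$ of parties, the *cut transcript* $\tau$ is the traffic between $G$ and the other parties. A value of $\tau$ occurs exactly when the inputs and coins on each side are consistent with it. For inputs $x$ inside $G$ and $z$ outside, this gives the standard factorization

$$\Pr[\tau\mid x,z]=g_x(\tau)\,g'_z(\tau). \tag{1}$$

For the same reason, if the inputs of the two sides are independent, their views are independent given $\tau$.

**Lemma 1.** *Let $X$ and $X'$ range over a set of size $2^M$.*

*(a) If $(X,V)$ and $(X',V')$ are within statistical distance $\varepsilon$, then $|H(X|V)-H(X'|V')|\le\varepsilon M+1$.*

*(b) If $U$ is traffic whose charge exceeds $\beta$ with probability at most $\gamma$, then $I(X;U|V)\le\beta+2+\gamma M$.*

*Proof.* (a) Write the two laws as $(1-\varepsilon)Q+\varepsilon Q_1$ and $(1-\varepsilon)Q+\varepsilon Q_2$. Conditioning on the component shows that both entropies lie between $(1-\varepsilon)H_Q(X|V)$ and that value plus $\varepsilon M+1$.

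(b) Revealing whether the charge exceeds $\beta$ costs one bit. If it does not, $U$ has at most $2^{\beta+1}$ values. If it does, the information is at most $M$. $\square$

We next define the hard inputs. Put

$$\kappa=\frac{k+1}2,\qquad \Lambda=\lfloor\log(n/h)\rfloor+1,\qquad b=m-\lceil\log(\Lambda nk)\rceil-2,\qquad L=\kappa b .$$

Our assumptions give $\Lambda\ge2$, $L\ge km/6$ and $L\ge32$.

A *hard input* for $S_l$ has a *level* $\sigma\in\{1,\dots,\Lambda\}$ and an $L$-bit *payload*. We read the payload as $b$-bit numbers $v_1,\dots,v_\kappa$, most significant bit first, and put $v_j=0$ for $j>\kappa$. With $e=(\sigma-1)n+l-1$, the input consists of $k$ items of class 1 at distances

$$d_j=2\big((ek+j-1)2^b+v_j\big)+1,\qquad j=1,\dots,k .$$

These distances are below $2^{m-1}$. Sites with hard inputs are ordered by level and then by index, and all items of an earlier site are nearer than all items of a later one.

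The *near input* has $k$ items of class 0 at distance 0. If any site holds it, the result is 0. The *far input* has $k$ items of class 1 at distance $2^m-1$. It never affects the result.

**Lemma 2.** *Let $G$ be an allowed coalition containing $O$ and $S_l$. Fix the inputs outside $G$, with at least one of them the near input. Let the inputs in $G$ be random, with $S_l$ holding a hard input of fixed level and payload $X$, and with all other items in $G$ farther than those of $S_l$. In any $(h,\varepsilon)$-private protocol, the cut transcript of $G$ satisfies $H(X|\tau)\le L\,\eta(4\varepsilon)$.*

*Proof.* Let $z$ be the fixed outside inputs and $z'$ any alternative. We first show that $\tau$ tells us whether $(x,z)$ and $(x,z')$ have the same result, without our knowing $x$. Let $P$ and $P'$ be the laws of $\tau$ on these two inputs. By (1), on the support of $P$ the ratio $P'(\tau)/P(\tau)$ equals $g'_{z'}(\tau)/g'_z(\tau)$, which does not involve $x$. Given $\tau$ drawn from $P$, guess "same" if this ratio is at least $1/2$.

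If the results agree, privacy puts $P$ and $P'$ within $\varepsilon$. The ratio is then below $1/2$ with probability at most $2\varepsilon$. Suppose they differ. Given $x$ and $\tau$, the output of $O$ has the same law in both runs, so correctness gives $\sum_\tau\min(P(\tau),P'(\tau))\le2\varepsilon$. The ratio is then at least $1/2$ with probability at most $4\varepsilon$.

We use this test to predict each bit of $X$ from the earlier bits. Say the bit lies in $v_j$. Let $w$ be the $b$-bit number formed by the earlier bits of $v_j$, then a one, then zeros. Put $\theta=2((ek+j-1)2^b+w)$, so that $\theta<d_j$ exactly when the bit is 1. In $z'$, give one outside site

- $\kappa-j$ items of class 1 at distance 0,
- $\kappa$ items of class 0 at distance $\theta$, and
- $j-1$ items of class 1 at distance $2^m-1$.

Give the other outside sites the far input. The majority class is the one whose $\kappa$th item comes first. That item is at distance $\theta$ for class 0 and $d_j$ for class 1. So $(x,z')$ has result 0, the same as $(x,z)$, exactly when the bit is 1.

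Each bit is thus predicted with error at most $4\varepsilon$. Fano's inequality and the chain rule finish the proof. $\square$

### 4.2 The Lower Bound

**Theorem 3.** *In every $(h,\varepsilon)$-private protocol for $k$-nn classification, the cost $B$ on the links that avoid $C$ is at least $\Lambda nL/500$. In particular, $B=\Omega(nkm\log(n/h))$.*

*Proof.* Run the protocol with the near input at every site. Call the $h$ sites with the least expected traffic on links avoiding $C$ the *probes*. Their total expected traffic on these links is at most $2hB/n$. It therefore exceeds $\beta=40hB/n$ with probability at most $1/20$. The probes form an allowed coalition without $O$. So on every input in which they hold the near input, this probability is at most $1/20+\varepsilon$.

From now on the probes hold the near input, and the result is always 0. The other $N=n-h\ge n/2$ sites are *active*. Each active site $l$ holds a hard input with a uniform payload $X_l$ and a random level $R_l$, all independent, where

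$$\Pr[R_l\le\sigma]=p_\sigma=2^{\sigma-\Lambda}.$$

We divide the traffic as follows.

- $K_l$ is the traffic between $l$, an active site or $O$, and the set consisting of $C$ and the probes. $K$ is the tuple of all $K_l$, and $K_{-j}$ omits $K_j$.
- $T_l$ is the traffic between an active site $l$ and the other active sites and $O$. We put $Y_l=(X_l,T_l)$.

Let $G_j$ be the allowed coalition of $O$ and all active sites except $j$. Its cut transcript is $(K_{-j},T_j)$. Its view determines $Y_l$ for every active $l\ne j$.

Fix the levels of the active sites other than $j$, and leave $R_j$ random. Call the resulting probability law $\mu_j$. Let $Y^\sigma$ be the tuple of $Y_l$ over active $l\neq j$ of level $\sigma$, and define

$$\delta_{j,\sigma}=I_{\mu_j}\big(Y^\sigma;\,T_j\;\big|\;K_{-j},Y^1,\dots,Y^{\sigma-1}\big).$$

This number is a function of the other sites' levels, so it is independent of $R_j$. By the chain rule, $\sum_\sigma\delta_{j,\sigma}\le H_{\mu_j}(T_j)$, which is at most one plus the expected charge of $T_j$. Put $\Delta_\sigma=\sum_j\mathbb E\,\delta_{j,\sigma}$. Each link has two ends, so

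$$\sum_\sigma\Delta_\sigma\le 2B+n. \tag{2}$$

We will show that for each $\rho\in\{1,\dots,\Lambda\}$,

$$\sum_{\sigma\le\rho}p_\sigma\Delta_\sigma\ \ge\ \tfrac23\,p_\rho NL-\beta-3. \tag{3}$$

Fix $\rho$. In Steps 1 to 4, fix all the levels as well. Let $F$ be the set of active sites of level at most $\rho$, and let $f=|F|$. The subscript $\prec j$ denotes the active sites that precede $j$. For $j\in F$, let $X_{\succ j}$ denote the payloads of the members of $F$ that follow $j$.

*Step 1: $K$ says little about the payloads.* The view $V_C$ of the helper is within $\varepsilon$ of its view on a fixed input, whatever the payloads. By Lemma 1(a), $H(X_F|V_C)\ge fL-\varepsilon fL-1$. The tuple $K$ is determined by $V_C$ and the probes' traffic on links avoiding $C$. Applying Lemma 1(b) to that traffic gives

$$H(X_F|K)\ge\big(1-\tfrac1{20}-2\varepsilon\big)fL-\beta-3 .$$

*Step 2: Earlier sites expose each payload.* For $i\in F$, consider the coalition of $O$, site $i$ and all later active sites. It is allowed, and its cut transcript is determined by $(K,T_{\prec i})$. Applying Lemma 2 for each value of $X_{\prec i}$ gives

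$$H(X_i\mid K,X_{\prec i},T_{\prec i})\le L\,\eta(4\varepsilon).$$

Summing over $i\in F$,

$$\sum_{i\in F}I(X_i;T_{\prec i}\mid K,X_{\prec i})\ \ge\ H(X_F|K)-fL\,\eta(4\varepsilon).$$

Expand each $T_{\prec i}$ by the chain rule and exchange the order of summation. The left side becomes

$$\sum_{j\in F}\ \sum_{i\in F,\ i\succ j}I(X_i;T_j\mid K,X_{\prec i},T_{\prec j})=\sum_{j\in F}I(X_{\succ j};T_j\mid K,X_j,Y_{\prec j}). \tag{4}$$

*Step 3: Remove what $G_j$ cannot see.* The term for $j$ in (4) is at most

$$I(X_{\succ j};T_j,K_j,X_j\mid K_{-j},Y_{\prec j}),$$

which equals

$$I(X_{\succ j};T_j\mid K_{-j},Y_{\prec j})+I(X_{\succ j};K_j,X_j\mid K_{-j},T_j,Y_{\prec j}).$$

The second summand is zero. Indeed, $(K_{-j},T_j)$ is the cut transcript of $G_j$. The variables $X_{\succ j},Y_{\prec j}$ belong to the view inside this cut, while $K_j,X_j$ belong to the view outside it. Call the first summand $J_j$.

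*Step 4: Forget the level of $j$.* Every variable in $J_j$ is a function of the view of $G_j$. Changing the level of $j$ changes neither the result nor the inputs of $G_j$. So the law of this view is within $\varepsilon$ of its law under $\mu_j$.

Keep the index sets $\prec j$ and $\succ j$ as they are, and evaluate $J_j$ under $\mu_j$. Since $J_j$ is a difference of two conditional entropies of $X_{\succ j}$, Lemma 1(a) shows that it changes by at most $2(\varepsilon fL+1)$. The tuple $Y_{\prec j}$ includes all levels below the fixed value $R_j$. Both $Y_{\prec j}$ and $X_{\succ j}$ are part of $Y^1,\dots,Y^\rho$. The chain rule therefore gives

$$J_j\le\sum_{\sigma=R_j}^{\rho}\delta_{j,\sigma}+2(\varepsilon fL+1).$$

Now combine the four steps. We have $2\varepsilon f\le 1/50$ and $2/L\le1/16$, and

$$1-\tfrac1{20}-2\varepsilon-\eta(4\varepsilon)-\tfrac1{50}-\tfrac1{16}\ge\tfrac23 .$$

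Hence, for every choice of levels,

$$\sum_{j\text{ active}}\ \sum_{\sigma\le\rho}\mathbf 1[R_j\le\sigma]\,\delta_{j,\sigma}\ \ge\ \tfrac23 fL-\beta-3 .$$

Take expectations over the levels. Since $\delta_{j,\sigma}$ is independent of $R_j$ and $\mathbb E f=p_\rho N$, this is (3).

*Step 5: Add the scales.* Divide (3) by $p_\rho$ and sum over $\rho$. On the left, $\Delta_\sigma$ has coefficient $\sum_{\rho\ge\sigma}2^{\sigma-\rho}\le2$. On the right, $\sum_\rho 1/p_\rho\le 2n/h$. With (2), we obtain

$$4B+2n\ \ge\ \tfrac23\Lambda NL-(\beta+3)\frac{2n}{h}\ \ge\ \tfrac13\Lambda nL-80B-6n .$$

As $\Lambda L\ge64$, we have $8n\le\Lambda nL/8$. Thus $84B\ge\frac5{24}\Lambda nL$, and the theorem follows. $\square$

Theorems 1 to 3 determine the cost up to a constant factor for every $h\le n/2$. Because traffic with $C$ was not counted in Theorem 3, no amount of correlated randomness from a dealer lowers the bound.

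### 4.3 Removing the Helper

With an honest majority, private computation needs no helper [22]. The lower bound still applies.

**Corollary 1.** *Let $n=2t+g$ with $1\le g\le t$. Consider a protocol without $C$ that is correct and private, with error $\varepsilon$, against any $t$ or fewer sites with or without $O$. Its cost is $\Omega(nkm\log(n/g))$.*

*Proof.* Give the last $t$ sites the far input and merge them into one party $C$. This yields a $(g,\varepsilon)$-private protocol for the remaining $t+g\ge n/2$ sites, and $g\le(t+g)/2$. Apply Theorem 3. $\square$

Against larger coalitions, the usual substitute for a helper is oblivious transfer between pairs of parties. We model this by giving each pair its own dealer of correlated randomness. The dealers are independent, receive nothing, and their bits count toward the cost.

**Theorem 4.** *With pairwise dealers in place of $C$, the optimal cost of $(1,\varepsilon)$-private $k$-nn classification is $\Theta(n^2km)$.*

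*Proof.* For the upper bound, run the tree phase with one group and evaluate the majority at the root. For each AND gate, use one product pair for each cross term between two participants, as in [16]. A node with $s$ sites costs $O(s^2km)$, so the tree costs $O(n^2km)$. The sites mask their shares of the result with pairwise shared random bits and send them to $O$. The simulation is as in Theorem 1, since every message from a site outside the coalition has a fresh mask, apart from one final share determined by the result.

For the lower bound, fix sites $i<j$. Let $U$ be the traffic between them, together with what their dealer sends to $i$. Let $\beta_{ij}$ be the expected charge of $U$ when every site holds a hard input of level 1 with an independent uniform payload. The cost is at least $\sum_{i<j}\beta_{ij}$.

Keep the input of $i$, with payload $X$. Give $j$ the near input and all other sites the far input. Since $U$ is part of the view of $i$, its charge now exceeds $20\beta_{ij}$ with probability at most $1/20+\varepsilon$.

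Let $V$ be the view of the coalition $W$ consisting of $O$ and all sites except $i$ and $j$. The result is always 0, so $H(X|V)\ge L-\varepsilon L-1$.

Next consider the cut that has $j$ and all its dealers on one side. Its transcript is part of the view of the allowed coalition $W\cup\{i\}$, and it is determined by $(V,U)$. The proof of Lemma 2 applies to this cut and gives $H(X|V,U)\le L\,\eta(4\varepsilon)$. By Lemma 1(b),

$$20\beta_{ij}\ge\big(1-2\varepsilon-\tfrac1{20}-\eta(4\varepsilon)\big)L-3\ge L/2 .$$

Summing over the pairs gives $\Omega(n^2L)$. $\square$

The results also apply to the problem with which secure computation began.

**Corollary 2.** *Suppose each site holds an $m$-bit number, $m\ge2\log n$, and only $O$ is to learn which site holds the smallest, with ties going to the lowest index. Then Theorems 1 to 4 and Corollary 1 hold with $k=1$. In particular, with a helper and $h=1$, the cost is $\Theta(nm\log n)$.*

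*Proof.* In the protocols, an item is a number followed by its site's index, and the output is the index in the last remaining item. In the lower bounds, the hard, near and far inputs are the numbers $d_1$, $0$ and $2^m-1$. Wherever the result was the constant 0, it is now the first site holding the near input. In Lemma 2, let $z'$ give that site the number $\theta$. The result is unchanged exactly when $\theta<d_1$. The proofs use no other property of the function. $\square$

Complementing the numbers gives the same bounds for finding the richest party, or the winner of a sealed-bid auction.

## 5 Conclusions

When at least half the sites may collude, unconditional privacy for $k$-nn classification with a helper costs a factor of $\Theta(\log(n/h))$ more than sending all the candidates in the clear. Under arbitrary collusion, replacing the helper by pairwise oblivious transfer raises the factor to $\Theta(n)$. The logarithmic factor does not come from any one cut. It arises because each site must behave in the same way at every rank.

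Two cases remain open. With an honest majority, $n=2t+1$ and no helper, our $\Omega(nkm\log n)$ bound is well below the $O(n^2km)$ cost, up to logarithmic factors, of generic circuit evaluation. We also do not know the exact cost for very short distances, with $m$ below $\log(nk)$.
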